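# Outlier Tests and PAC Conformal Prediction for Reversible Markov Chains without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies rank-based inference from one trajectory of a stationary reversible Markov chain, with no assumption on mixing. Chikina, Frieze and Pegden (2017) proved that an endpoint of the trajectory is an $\epsilon$-outlier with probability at most $\sqrt{2\epsilon}$, and asked whether the constant $\sqrt2$ can be improved. We show that it can. The probability is at most $\sqrt{4\epsilon/3}+2\epsilon$, and at most $\sqrt{1.8\,\epsilon}$, for every $\epsilon$ and every trajectory length. The same bounds hold for the miscoverage of split conformal prediction on Markov data. We also determine the worst-case training-conditional behavior of split conformal prediction up to absolute constants. To have miscoverage at most $\eta$ with confidence $1-\delta$, order $1/(\eta\delta^2)$ calibration points are necessary and sufficient.

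## 1 Introduction

In molecular simulation, audits of electoral maps and the monitoring of physical systems, data often come from a Markov chain whose mixing time is unknown or far longer than the observed run. One still wants to decide whether a given state is unusual, or to predict the next observation with a guaranteed error rate. The natural tool is the rank of one observation among the others. For exchangeable data, an observation falls in the most extreme $\epsilon$ fraction with probability at most $\epsilon$. This fact underlies both Monte Carlo tests and conformal prediction (CP) (Vovk et al., 2005).

Most extensions to dependent data have an error term governed by mixing, and so give nothing for a slow chain. An exception is the $\sqrt\epsilon$ test of Chikina et al. (2017). For any stationary reversible chain, they bound the probability above by $\sqrt{2\epsilon}$, and they use this bound to test for gerrymandering. They show that the order $\sqrt\epsilon$ is unavoidable, and write: "We leave as an open question whether the constant $\sqrt2$ can be improved."

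Stronger guarantees are known for modified experiments, such as several runs from the tested state (Besag and Clifford, 1989; Chikina et al., 2020). To our knowledge, the bound for one trajectory of fixed length has not been improved. That case is the one that arises in split CP, where the calibration data form a single path leading to the test point.

For prediction, a marginal bound also leaves a second question unanswered. A user has one calibration trajectory and wants a probably approximately correct (PAC) guarantee: miscoverage at most $\eta$ given that trajectory, with probability at least $1-\delta$. The $\sqrt{2\epsilon}$ bound and Markov's inequality give this with order $1/(\eta^2\delta^2)$ calibration points. We show that the correct dependence on $\eta$ is linear.

We make two contributions.

(i) For the marginal guarantee, we answer the question of Chikina et al. (2017) affirmatively. The constant can be lowered to $\sqrt{1.8}$ for all $\epsilon$, and to $2/\sqrt3\approx1.155$ as $\epsilon\to0$. The proof compares three exchangeable trajectories with a common root, after discarding a small set of points that would otherwise inflate the count of outliers. We do not determine the best small-$\epsilon$ constant, which lies in $[2/\pi,\,2/\sqrt3]$.

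(ii) For the training-conditional guarantee, we prove upper and lower bounds that match up to an absolute constant, jointly in the calibration size, the threshold rank and the miscoverage level.

Section 2 sets up the problem, and Section 3 gives the results, with proofs in the Appendix. Section 4 compares the bounds numerically. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Problem Formulation

Write $[b]=\{1,\dots,b\}$ and $x_+=\max\{x,0\}$. Let $X_0,X_1,\dots$ be a stationary Markov chain on a standard Borel space, reversible with respect to its marginal law $\pi$. The chain may be periodic or reducible. We write $\mathbb P_x$ for its law when started at $x$, and $\pi(f)=\int f\,d\pi$. Reversibility is used in the following form: given $X_j$, the past read backward and the future read forward are independent runs of the chain from $X_j$.

Fix a measurable real-valued score $\omega$, whose small values indicate unusual states, and put $Y_i=\omega(X_i)$. Ties are allowed. For integers $k,\ell\ge0$, define
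$$
R_k=\#\{i\in[k]:Y_i\le Y_0\},\qquad p(k,\ell)=\mathbb P(R_k\le\ell).
$$

**Definition 2.1** (Chikina et al., 2017). For $\epsilon\in(0,1]$, the state $X_0$ is an *$\epsilon$-outlier* among $X_0,\dots,X_k$ if $R_k+1\le\epsilon(k+1)$.

Their theorem states that
$$
p(k,\ell)\le\sqrt{\frac{2\ell+1}{k+1}},\tag{1}
$$
which gives the bound $\sqrt{2\epsilon}$ on taking $\ell=\lfloor\epsilon(k+1)\rfloor-1$.

In split CP, each state is a feature-response pair and $\omega$ is a fixed conformity score. Given calibration data $X_1,\dots,X_k$ and $0\le\ell<k$, let $\theta$ be the $(\ell+1)$-th smallest of $Y_1,\dots,Y_k$. The prediction set contains the responses whose score is at least $\theta$. It misses the next response exactly when $Y_{k+1}<\theta$, that is, when at most $\ell$ calibration scores are less than or equal to $Y_{k+1}$. Reversing time gives
$$
\mathbb P(Y_{k+1}<\theta)=p(k,\ell).\tag{2}
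$$
The training-conditional miscoverage is
$$
L=\mathbb P(Y_{k+1}<\theta\mid X_1,\dots,X_k).
$$

**Definition 2.2** (Vovk, 2013; Park et al., 2020). For $\eta,\delta\in(0,1)$, the prediction set is *$(\eta,\delta)$-PAC* if $\mathbb P(L>\eta)\le\delta$.

Our goal is to bound $p(k,\ell)$ and $\mathbb P(L>\eta)$ uniformly over all chains and scores.

## 3 Guarantees without Mixing

The proof of (1) counts points on a path that are outliers in both directions. A path has at most $2\ell+1$ such points, and each of its $k+1$ positions is one with probability at least $p(k,\ell)^2$.

A tree with three legs of length $k/2$ has the same diameter as the path, but about $3k/2$ positions. This suggests a gain of $3/2$. The obstacle is that the tree can contain about $3\ell$ points that are outliers in every direction, which would cancel the gain. Section 3.1 removes this obstacle by a rejection step. Section 3.2 gives the marginal bounds, and Section 3.3 the PAC bounds.

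### 3.1 Three-Leg Procedure

Fix integers $b\ge1$ and $\ell\ge0$, and let $d=\lceil\ell/2\rceil$. The following procedure is used only in the analysis. The test and the prediction set are unchanged.

**(1) Generate three legs.** Draw $Z\sim\pi$. Given $Z$, run three independent copies $(X^i_1,\dots,X^i_b)$, $i\in[3]$, of the chain from $Z$. Put $Y^i_s=\omega(X^i_s)$.

**(2) Find the outliers.** For $s\in[b]$ and distinct $i,j\in[3]$, let
$$
\begin{aligned}
\mathrm{in}_i(s)&=\#\{1\le r<s:Y^i_r\le Y^i_s\},\\
\mathrm{out}_i(s)&=\#\{s<r\le b:Y^i_r\le Y^i_s\},\\
\mathrm{cross}_{ij}(s)&=\#\{r\in[b]:Y^j_r\le Y^i_s\}.
\end{aligned}
$$
The outliers of leg $i$ in the direction of leg $j$ are
$$
O_{ij}=\{s\in[b]:\mathrm{in}_i(s)+\mathrm{cross}_{ij}(s)\le\ell\}.
$$

**(3) Reject those nearest the root.** Obtain $A_{ij}$ from $O_{ij}$ by deleting its $d$ smallest indices, or all of them if $|O_{ij}|\le d$. With $\{i,j,j'\}=[3]$, the points retained on leg $i$ are
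$$
K_i=\{s\in A_{ij}\cap A_{ij'}:\mathrm{out}_i(s)\le\ell\}.
$$

Whether $s$ is deleted does not depend on the part of leg $i$ beyond $s$. The rejection step therefore preserves the conditional independence that the proof needs. It also brings the count back down to that of a path (proof in Appendix A.1).

**Proposition 1.** For every realization, $|K_1|+|K_2|+|K_3|\le2\ell+1$.

### 3.2 Marginal Guarantee

The legs are exchangeable, so each retains at most $(2\ell+1)/3$ points on average. Comparing this number with the outlier probability gives our first theorem (proof in Appendix A.2).

**Theorem 1.** For every stationary reversible chain, every score, and all $k\ge2$ and $\ell\ge0$,
$$
p(k,\ell)\le\sqrt{\frac{2\ell+1}{3\lfloor k/2\rfloor}}+\frac{2\lceil\ell/2\rceil}{\lfloor k/2\rfloor}.
$$

The second term is the cost of rejection. It vanishes when $\ell=0$ and is of lower order when $\ell/k$ is small. Simpler counting arguments cover the other values of $\ell/k$, and together they answer the open question (proof in Appendix A.3).

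**Theorem 2.** For every stationary reversible chain, every score, every $k\ge1$ and every $\epsilon\in(0,1]$,
$$
\mathbb P(X_0\text{ is an }\epsilon\text{-outlier among }X_0,\dots,X_k)
\le\min\left\{\sqrt{\frac{4\epsilon}{3}}+2\epsilon,\ \sqrt{\frac{9\epsilon}{5}}\right\}.
$$

By (2), the same bound with $\epsilon=(\ell+1)/(k+1)$ holds for the marginal miscoverage of split CP.

To see how much room remains, put $u_r=\binom{2r}{r}4^{-r}$. Part (a) of the next proposition follows from the classical arcsine law. Part (b) shows that this law is exactly the worst case after geometric averaging (proof in Appendix A.4).

**Proposition 2.**

(a) For $0\le\ell\le k$, the supremum of $p(k,\ell)$ over chains and scores is at least $\sum_{r=0}^{\ell}u_ru_{k-r}$. Hence a bound on the $\epsilon$-outlier probability that holds for all chains and all $k$ is at least $\frac2\pi\arcsin\sqrt\epsilon$.

(b) For every chain and score, and all $y,z\in(0,1)$,
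$$
\sum_{k\ge0}y^k\,\mathbb E z^{R_k}\le\frac1{\sqrt{(1-y)(1-yz)}}=\sum_{k\ge0}y^k\sum_{r=0}^ku_ru_{k-r}z^r.
$$

### 3.3 Training-Conditional Guarantee

Markov's inequality turns a marginal bound of order $\sqrt\epsilon$ into a bound of order $\sqrt\epsilon/\eta$ on $\mathbb P(L>\eta)$. The next two theorems show that the true worst-case order is $\sqrt{\epsilon/\eta}$ (proofs in Appendices A.5 and A.6).

**Theorem 3.** For every stationary reversible chain, every score, all $0\le\ell<k$ and every $\eta\in(0,1)$,
$$
\mathbb P(L>\eta)\le38\sqrt{\frac{\ell+1}{\eta k}}.
$$

**Theorem 4.** For all $0\le\ell<k$ and every $\eta\in(0,1/3]$, there are a stationary reversible chain and a score for which
$$
\mathbb P(L>\eta)\ge\frac1{20}\min\left\{1,\sqrt{\frac{\ell+1}{\eta k}}\right\}.
$$

The proof of Theorem 3 ranks states by the $\eta$-quantile of the *next* score. Each visit to a state with a low quantile produces a low score with probability at least $\eta$. A direct binomial bound is not enough, because the event of interest is itself rare. We therefore count only visits to states from which that event is at most about twice as likely as from the starting state. The binomial bound then gives a relative error.

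**Corollary 5.** Let $\eta\le1/3$ and $\delta<1/20$. Split CP is $(\eta,\delta)$-PAC for all stationary reversible chains and scores if
$$
k\ge\frac{1444(\ell+1)}{\eta\delta^2},\qquad\text{and only if}\qquad k\ge\frac{\ell+1}{400\,\eta\delta^2}.
$$

Raising the threshold can only increase $L$. The necessary condition with $\ell=0$ therefore applies to every calibration rule whose threshold is at least the smallest calibration score. For i.i.d. data, order $\log(1/\delta)/\eta$ points suffice (Vovk, 2013). Dropping independence and mixing thus leaves the dependence on $\eta$ intact and replaces $\log(1/\delta)$ by $\delta^{-2}$.

## 4 Numerical Comparison

The table lists the largest $\epsilon$ for which each bound certifies an error probability of at most $\alpha$. The last column is the limit $\sin^2(\pi\alpha/2)$ imposed by Proposition 2(a). All entries are evaluated from the formulas; no simulation is involved.

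| $\alpha$ | $\sqrt{2\epsilon}$ bound | Theorem 2 | Limit for any uniform bound |
|---|---|---|---|
| $0.05$ | $1.25\times10^{-3}$ | $1.63\times10^{-3}$ | $6.16\times10^{-3}$ |
| $0.01$ | $5.00\times10^{-5}$ | $7.28\times10^{-5}$ | $2.47\times10^{-4}$ |
| $0.001$ | $5.00\times10^{-7}$ | $7.47\times10^{-7}$ | $2.47\times10^{-6}$ |

As $\alpha\to0$, the admissible outlier fraction grows by a factor of $3/2$. Equivalently, a trajectory one third shorter certifies the same level at a given rank.

The constant in Theorem 3 has not been optimized. Its purpose is to identify the rate. Unless $\eta$ is about $10^{-3}$ or smaller, Theorem 2 with Markov's inequality gives a smaller number.

## 5 Related Work

**Significance tests without mixing.** Besag and Clifford (1989) construct exact tests by placing the observed state at a random position of a path, or at a leaf of a star of independent runs. Chikina et al. (2017) treat a single forward run. Their counting argument is our Lemma 1 and the starting point of our upper bounds. Chikina et al. (2020) study variants with several trajectories or geometric lengths. Star-shaped runs and geometric lengths are thus known devices. Here they serve to analyze the original fixed-length experiment, through the rejection step of Section 3.1 and the pairing of positions in Appendix A.2.

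In learning theory, Aldous and Vazirani (1995) obtained a square-root mistake bound for Markovian examples under a monotonicity condition. Our lower bounds rest on the fluctuation theory of Sparre Andersen (1953).

**Conformal prediction.** Guarantees for dependent data are usually stated through mixing coefficients or related measures of dependence (Oliveira et al., 2024; Zheng and Proutiere, 2024; Barber and Pananjady, 2025; Dai et al., 2026). They are stronger than ours for rapidly mixing chains, but they are not uniform over reversible chains.

Training-conditional validity has been studied for i.i.d. data by Vovk (2013), Park et al. (2020) and Bian and Barber (2023), and under covariate shift by Pournaderi (2026). Theorem 4 shows that the exponential confidence bounds of split CP for i.i.d. data do not extend to general reversible chains.

## 6 Conclusion

We showed that the constant $\sqrt2$ in the single-trajectory outlier test can be improved, and we determined the PAC sample complexity of split CP on reversible chains up to absolute constants. Neither result assumes mixing.

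The exact small-$\epsilon$ constant remains unknown within $[2/\pi,\,2/\sqrt3]$. It is also open whether the bound $\sqrt\epsilon$ holds for all $k$ and $\epsilon$. Its constant would be the best possible over the whole range, as $\epsilon=1$ shows.

## Appendix A: Proofs of the Main Results

### A.1 Proof of Proposition 1

Write $c_i=|K_i|$, and note that $d\le\ell\le2d$.

We first show that $\min\{|O_{ij}|,|O_{ji}|\}\le\ell$ for $i\ne j$. If both sets are nonempty, choose a point of largest score among the points that they index. Say it is position $s\in O_{ij}$ on leg $i$. Then $|O_{ji}|\le\mathrm{cross}_{ij}(s)\le\ell$.

Since $c_i\le(|O_{ij}|-d)_+$, it follows that $\min\{c_i,c_j\}\le\ell-d$ for every pair $i\neq j$. Therefore
$$
\text{at least two of }c_1,c_2,c_3\text{ are at most }\ell-d.\tag{3}
$$

We may assume that some point is retained. Choose a retained point of largest score, and relabel the legs so that it is position $s$ on leg 1. Put $a=\mathrm{in}_1(s)$, so that $0\le a\le\ell$. By maximality,
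$$
c_1\le1+a+\mathrm{out}_1(s)\le1+a+\ell,\qquad c_j\le\mathrm{cross}_{1j}(s)\le\ell-a\quad(j=2,3).\tag{4}
$$

Suppose that $c_1\le\ell$. Then all three counts are at most $\ell$, and (3) bounds their sum by $3\ell-2d\le2\ell$.

Suppose instead that $c_1>\ell$, and let $j\in\{2,3\}$. If $Y^j_r\ge Y^1_s$, then $\mathrm{cross}_{j1}(r)\ge c_1>\ell$, so $r\notin O_{j1}$. Thus every point of $O_{j1}$ has score below $Y^1_s$, which gives $|O_{j1}|\le\mathrm{cross}_{1j}(s)\le\ell-a$. Hence $c_j\le(\ell-a-d)_+$, and by (4),
$$
c_1+c_2+c_3\le1+\ell+a+2(\ell-a-d)_+.
$$
The right side is convex in $a$. It equals $3\ell+1-2d\le2\ell+1$ at $a=0$, and $2\ell+1$ at $a=\ell$. It is therefore at most $2\ell+1$ on $[0,\ell]$. ∎

### A.2 Proof of Theorem 1

Run the three-leg procedure with $b=\lfloor k/2\rfloor$. Define
$$
g_j(x)=\mathbb P_x(R_j\le\ell).
$$
Then $g_0=1$, the function $g_j$ is nonincreasing in $j$, and $p(k,\ell)=\pi(g_k)$. Every $X^1_s$ has law $\pi$, and relations between functions of $x$ below hold $\pi$-almost everywhere.

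**Step 1: the cost of rejection.** For $s\in[b]$, put
$$
a_s(x)=\mathbb P(s\in A_{12}\mid X^1_s=x),\qquad
\rho_s(x)=\mathbb P(s\in O_{12}\setminus A_{12}\mid X^1_s=x).
$$
By reversibility,
$$
(X^1_s,X^1_{s-1},\dots,X^1_1,Z,X^2_1,\dots,X^2_b)
$$
is a stationary run of the chain with $s+b\le k$ steps. The count $\mathrm{in}_1(s)+\mathrm{cross}_{12}(s)$ is at most the count $R_{s+b}$ for this run, since it merely omits $Z$. Also, at most $d$ indices are deleted from $O_{12}$. Hence
$$
a_s+\rho_s\ge g_{s+b}\ge g_k,\qquad\sum_{s=1}^b\pi(\rho_s)=\mathbb E|O_{12}\setminus A_{12}|\le d.\tag{5}
$$

**Step 2: the probability of retention.** Let $\mathcal F_s=\sigma(Z,X^1_1,\dots,X^1_s)$ and $W_s=\mathbb P(s\in A_{12}\mid\mathcal F_s)$.

The event $\{s\in A_{1j}\}$ says that $O_{1j}$ contains $s$ and at least $d$ smaller indices. It depends only on $X^1_1,\dots,X^1_s$ and leg $j$. Given $\mathcal F_s$, legs 2 and 3 and the rest of leg 1 are independent, and legs 2 and 3 have the same law. Therefore
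$$
\mathbb P(s\in K_1\mid\mathcal F_s)=g_{b-s}(X^1_s)\,W_s^2.
$$
With $v_s(x)=\mathbb E[W_s^2\mid X^1_s=x]$, this gives
$$
\kappa_s(x):=\mathbb P(s\in K_1\mid X^1_s=x)=g_{b-s}(x)\,v_s(x).\tag{6}
$$

The variable $W_s$ vanishes outside the event $\{\mathrm{in}_1(s)\le\ell\}\in\mathcal F_s$. By reversibility, this event has probability $g_{s-1}(x)$ given $X^1_s=x$. The conditional Cauchy–Schwarz inequality yields
$$
a_s^2\le g_{s-1}\,v_s.\tag{7}
$$

**Step 3: pairing opposite positions.** Let $s'=b+1-s$, so that $b-s=s'-1$ and $b-s'=s-1$. By (6) and (7),
$$
\kappa_s\kappa_{s'}=(g_{s-1}v_s)(g_{s'-1}v_{s'})\ge a_s^2a_{s'}^2.
$$
The inequality of arithmetic and geometric means, followed by (5), gives
$$
\frac{\kappa_s+\kappa_{s'}}2\ge a_sa_{s'}\ge(g_k-\rho_s-\rho_{s'})_+^2.
$$
Integrate against $\pi$ and average over $s\in[b]$. The map $t\mapsto t_+^2$ is convex and nondecreasing, so Jensen's inequality and (5) give
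$$
\frac{\mathbb E|K_1|}{b}\ge\left(p(k,\ell)-\frac{2d}{b}\right)_+^2.
$$
By Proposition 1 and exchangeability of the legs, $\mathbb E|K_1|\le(2\ell+1)/3$. Taking square roots proves the theorem. ∎

### A.3 Proof of Theorem 2

We need the counting argument of Chikina et al. (2017). We state it with a restriction to a set of states, which will be used in Appendix A.5.

**Lemma 1.** Let $\varphi$ be a measurable real function, $\mathcal C$ a measurable set of states, and $M\ge0$ an integer. Put
$$
\gamma_j(x)=\mathbb P_x\big(\#\{i\in[j]:X_i\in\mathcal C,\ \varphi(X_i)\le\varphi(x)\}\le M\big).
$$
Then, for every $n\ge0$,
$$
\sum_{j=0}^n\pi(\mathbf 1_{\mathcal C}\,\gamma_j\gamma_{n-j})\le2M+1.
$$

*Proof.* In the run $X_0,\dots,X_n$, call $j$ good if $X_j\in\mathcal C$ and, on each side of $j$, at most $M$ indices $i$ satisfy both $X_i\in\mathcal C$ and $\varphi(X_i)\le\varphi(X_j)$. By reversibility, the $j$-th summand is the probability that $j$ is good. A good index with the largest value of $\varphi$ has at most $M$ good indices on each side. So there are at most $2M+1$ good indices. ∎

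We now prove the theorem. If $\epsilon(k+1)<1$, the outlier event is empty. Otherwise set
$$
n=k+1,\qquad m=\lfloor\epsilon n\rfloor,\qquad\ell=m-1,\qquad\epsilon_0=m/n\le\epsilon,\qquad p=p(k,\ell).
$$
It suffices to prove both bounds with $\epsilon_0$ in place of $\epsilon$.

**The first bound.** If $\epsilon_0>1/16$, then (1) gives
$$
p\le\sqrt{2\epsilon_0}\le\Big(\tfrac2{\sqrt3}+\tfrac12\Big)\sqrt{\epsilon_0}\le\sqrt{4\epsilon_0/3}+2\epsilon_0.
$$

If $\epsilon_0\le1/16$, then $n\ge16$. Apply Theorem 1, using $\lfloor k/2\rfloor\ge(n-2)/2$ and $2\lceil\ell/2\rceil\le m$:
$$
\begin{aligned}
p&\le\frac2{\sqrt3}\sqrt{\frac{m-1/2}{n-2}}+\frac{2m}{n-2}\\
&=\frac2{\sqrt3}\sqrt{\epsilon_0-\frac{1/2-2\epsilon_0}{n-2}}+2\epsilon_0+\frac{4\epsilon_0}{n-2}\\
&\le\sqrt{\frac{4\epsilon_0}3}+2\epsilon_0+\frac1{n-2}\left(4\epsilon_0-\frac{1/2-2\epsilon_0}{\sqrt{3\epsilon_0}}\right).
\end{aligned}
$$
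The last step uses concavity of the square root. The expression in parentheses is at most $1/4-\sqrt3/2<0$, which proves the first bound.

**The second bound.** Put $x=\sqrt{\epsilon_0}$ and $c=\sqrt{9/5}$, so that $c>1.34$. We show that $p\le cx$ in three ranges.

*Case $x\le0.09$.* The first bound gives $p\le(2/\sqrt3+0.18)\,x<1.34\,x$.

*Case $0.09\le x\le1/2$.* Lemma 1, with $\varphi=\omega$, $M=\ell$ and $\mathcal C$ the whole space, gives
$$
\sum_{j=0}^k\pi(g_jg_{k-j})\le2m-1.
$$
Every term is at least $\pi(g_k^2)\ge p^2$. Since $g_j=1$ for $j\le\ell$, the first $m$ and the last $m$ terms are at least $p$. These two groups are disjoint because $m\le n/4$. Dividing by $n$,
$$
2x^2p+(1-2x^2)p^2\le2x^2.
$$
If $p>cx$, this implies $2cx+c^2(1-2x^2)<2$, that is,
$$
3.6x^2-2cx+0.2>0.
$$
This convex quadratic is negative at $x=0.09$ and at $x=1/2$, and hence throughout the range. So $p\le cx$.

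*Case $1/2\le x\le1$.* Consider the run $X_1,\dots,X_{2k}$. Compare each index $j\le k$ with its $k$ successors, and each index $j>k$ with its $k$ predecessors. Say that $j$ fails if more than $\ell$ of its comparison scores are at most $Y_j$. Each index fails with probability $1-p$.

Choose $k-\ell$ indices with the largest scores. For each of them, at most $k-\ell-1$ scores in the run are strictly larger, so it fails. Hence $2k(1-p)\ge k-\ell$, and
$$
p\le\frac{1+\ell/k}2\le\frac{1+x^2}2\le\frac54x<cx.\qquad∎
$$

### A.4 Proof of Proposition 2

We use the following classical result (Sparre Andersen, 1953; Feller, 1971, Section XII.8).

**Lemma 2** (Arcsine law). Consider a random walk started at zero whose increments are i.i.d. with a continuous symmetric law. The number of its first $k$ partial sums that are negative equals $r$ with probability $u_ru_{k-r}$, for $0\le r\le k$. Divided by $k$, this number converges in law to the distribution function $\frac2\pi\arcsin\sqrt t$ on $[0,1]$.

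(a) Take the stationary random walk on a circle of circumference $D>2k$, with increments uniform on $[-1,1]$. It is reversible with respect to the uniform law. Let the score be the position in $[0,D)$.

With probability $1-2k/D$, the start lies in $[k,D-k)$. This event is independent of the increments, and on it the walk does not wrap around within $k$ steps. Lemma 2 gives
$$
p(k,\ell)\ge\Big(1-\frac{2k}D\Big)\sum_{r=0}^\ell u_ru_{k-r}.
$$
Let $D\to\infty$ for the first claim. Then take $\ell=\lfloor\epsilon(k+1)\rfloor-1$ and let $k\to\infty$ for the second.

(b) Put $G(x)=\sum_{j\ge0}y^j\,\mathbb E_xz^{R_j}$. For $0\le j\le n$, let $r_{n,j}$ count the indices $i\in\{0,\dots,n\}\setminus\{j\}$ with $Y_i\le Y_j$. By reversibility,
$$
\pi(G^2)=\sum_{n\ge0}y^n\,\mathbb E\sum_{j=0}^nz^{r_{n,j}}.
$$
The index with the $(r+1)$-th smallest score has $r_{n,j}\ge r$. Therefore
$$
\pi(G)^2\le\pi(G^2)\le\sum_{n\ge0}y^n(1+z+\dots+z^n)=\frac1{(1-y)(1-yz)}.
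$$
The stated equality follows from $\sum_{r\ge0}u_ry^r=(1-y)^{-1/2}$. ∎

### A.5 Proof of Theorem 3

**Step 1: passing to quantiles.** Define
$$
Q(x)=\inf\{u:\mathbb P_x(Y_1\le u)\ge\eta\}.
$$
This function is finite and measurable, and $\mathbb P_x(Y_1\le Q(x))\ge\eta$.

If $L>\eta$, then $Q(X_k)<\theta$ by the Markov property. In that case at most $\ell$ calibration scores are less than or equal to $Q(X_k)$. Put
$$
N_j=\#\{i\in[j]:Y_i\le Q(X_0)\}.
$$
Reversing time gives $\mathbb P(L>\eta)\le\mathbb P(N_{k-1}\le\ell)$.

Let $\lambda=1/k$, and let $\tau$ be independent of the chain with $\mathbb P(\tau=j)=\lambda(1-\lambda)^j$ for $j\ge0$. Define $h(x)=\mathbb P_x(N_\tau\le\ell)$. Since $N_j$ is nondecreasing in $j$ and $\mathbb P(\tau\le k-1)\ge1-e^{-1}$,
$$
\mathbb P(L>\eta)\le\frac{\pi(h)}{1-e^{-1}}.\tag{8}
$$

**Step 2: a binomial bound with relative error.** Let $M=\lceil3(\ell+1)/\eta\rceil$. Fix $t>0$, and define
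$$
\mathcal C=\{x:h(x)\le2t\},\qquad S_j=\#\{i\in[j]:X_i\in\mathcal C,\ Q(X_i)\le Q(X_0)\},
$$
with $S_{-1}=S_0=0$. Let $\sigma$ be the first $j$ with $S_j=M+1$, or $\infty$ if there is none.

Fix a starting state $x$. Whenever time $j$ is counted by $S_j$, the conditional probability that $Y_{j+1}\le Q(x)$ is at least $\eta$. Hence
$$
2^{-N_j}(1-\eta/2)^{-S_{j-1}},\qquad j\ge0,
$$
is a nonnegative supermartingale under $\mathbb P_x$, starting at 1. On $\{\sigma<\infty\}$ we have $S_{\sigma-1}=M$. Optional stopping gives
$$
\mathbb P_x(\sigma<\infty,\ N_\sigma\le\ell)\le2^\ell(1-\eta/2)^M\le2^\ell e^{-3(\ell+1)/2}\le\frac14.\tag{9}
$$

Now suppose that $\sigma\le\tau$ and $N_\tau\le\ell$. Then $N_\sigma\le\ell$. Moreover, since $Q(X_\sigma)\le Q(x)$, at most $\ell$ indices $i\in(\sigma,\tau]$ satisfy $Y_i\le Q(X_\sigma)$. By the strong Markov property and the memorylessness of $\tau$,
$$
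\mathbb P_x(\sigma\le\tau,\ N_\tau\le\ell)\le\mathbb E_x\big[\mathbf 1\{\sigma\le\tau,\ N_\sigma\le\ell\}\,h(X_\sigma)\big]\le\frac t2.
$$
The last step uses $X_\sigma\in\mathcal C$ and (9). With $\gamma(x)=\mathbb P_x(S_\tau\le M)=\mathbb P_x(\sigma>\tau)$, we conclude that
$$
h(x)\le\gamma(x)+t/2.\tag{10}
$$

**Step 3: counting the retained states.** Apply Lemma 1 with $\varphi=Q$ and the present $\mathcal C$ and $M$. Since $\gamma=\sum_{j\ge0}\lambda(1-\lambda)^j\gamma_j$,
$$
\pi(\mathbf 1_{\mathcal C}\gamma^2)=\sum_{n\ge0}\lambda^2(1-\lambda)^n\sum_{j=0}^n\pi(\mathbf 1_{\mathcal C}\gamma_j\gamma_{n-j})\le\frac{2M+1}k=:\beta.
$$
If $t<h(x)\le2t$, then $x\in\mathcal C$, and $\gamma(x)>t/2$ by (10). Therefore
$$
\pi\{x:t<h(x)\le2t\}\le\frac{4\beta}{t^2}.
$$
This holds for every $t>0$, and $\beta$ does not depend on $t$. Summing over $t=2^it_0$ with $t_0=4\sqrt\beta$ gives
$$
\pi(h)\le t_0+\sum_{i\ge0}2^{i+1}t_0\cdot\frac{4\beta}{4^it_0^2}=t_0+\frac{16\beta}{t_0}=8\sqrt\beta.
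$$
Finally, $2M+1\le6(\ell+1)/\eta+3\le9(\ell+1)/\eta$. Substituting into (8) and using $24/(1-e^{-1})<38$ proves the theorem. ∎

### A.6 Proof of Theorem 4

Let $(V_i)$ be the stationary circle walk of Appendix A.4, with positions in $[0,D)$. Let $(\xi_i)$ be i.i.d. Bernoulli$(3\eta)$ marks, independent of the walk. The chain $X_i=(V_i,\xi_i)$ is stationary and reversible. Define the score by
$$
\omega(v,1)=v,\qquad\omega(v,0)=D.
$$

Condition on the event $V_k\in[k,D-k)$, which has probability $1-2k/D$. On this event, the walk does not wrap around during times $1,\dots,k+1$. Put
$$
J=\#\{i\in[k-1]:V_i<V_k\},\qquad r_0=\frac16\min\Big\{k,\frac{\ell+1}\eta\Big\}.
$$
The sequence $u_r$ is decreasing and satisfies $u_r\ge1/(2\sqrt{r+1})$. Lemma 2, applied to the reversed walk, shows that $J\le r_0$ has conditional probability
$$
\sum_{r=0}^{\lfloor r_0\rfloor}u_ru_{k-1-r}\ge(\lfloor r_0\rfloor+1)\,u_{\lfloor r_0\rfloor}\,u_{k-1}\ge\frac14\sqrt{\frac{r_0}k}.
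$$

Given a walk with $J\le r_0$, the number of marked indices among these $J$ has mean at most $3\eta r_0\le(\ell+1)/2$. By Markov's inequality, it is at most $\ell$ with probability at least $1/2$.

In that case at most $\ell$ calibration scores are strictly below $V_k$, so $\theta\ge V_k$. A marked downward step then causes miscoverage, and hence $L\ge3\eta/2>\eta$. Altogether,
$$
\mathbb P(L>\eta)\ge\Big(1-\frac{2k}D\Big)\frac1{8\sqrt6}\min\left\{1,\sqrt{\frac{\ell+1}{\eta k}}\right\}.
$$
Since $8\sqrt6<20$, a sufficiently large $D$ gives the claim. ∎
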